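# Deterministic Sensing Matrices with Restricted Isometry of Order $n^{9/13-\varepsilon}$ at Every Fixed Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic sensing matrices are usually designed to have low coherence. For an $n\times p$ matrix with $p\ge 2n$, coherence can certify the restricted isometry property only up to order $\sqrt n$. We observe that even the magnitudes of all the column correlations can certify it only up to order $n^{2/3}$, and $2/3$ is the largest exponent we know to have been reached by an explicit construction. We give a construction that passes this barrier. For every fixed sampling rate, every fixed restricted isometry constant, every $\varepsilon>0$ and all sufficiently large $p$, it produces in deterministic polynomial time a real matrix with the restricted isometry property of order $n^{9/13-\varepsilon}$. The matrix is assembled from Walsh Hadamard transforms and can be applied in $O(p\log p)$ operations. The result is asymptotic, and its constants are too large for practical use.

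**Keywords:** additive energy, coherence, compressed sensing, Hadamard matrix, Reed-Muller code, restricted isometry property

## 1. Introduction

A supersaturated design has fewer runs than factors, and it is useful because only a few factors are active. The experimenter does not know which ones. Ideally, therefore, every small set of columns of the design should be nearly orthonormal. In compressed sensing this requirement is called the restricted isometry property (RIP).

Designs are normally chosen by simpler criteria based on the correlations between pairs of columns. Qi et al. (2024) took this approach to compressed sensing. They identified the coherence of a sub-Walsh Hadamard matrix with the minimum distance of a punctured Reed-Muller code, and used back-elimination to obtain deterministic matrices with small coherence and a fast transform. Their main tables treat fixed sampling rates $n/p$ between $0.2$ and $0.8$. At such rates, small coherence guarantees near orthonormality for about $\sqrt n$ columns at a time. A random design achieves it for a number of columns proportional to $n$.

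This work asks how far a deterministic design built from the same ingredients can go. We show that no bound that ignores the signs of the correlations can go beyond order $n^{2/3}$. We then construct, at every fixed sampling rate, matrices with the RIP of order $n^{9/13-\varepsilon}$. The largest previous exponent known to us is $2/3$, due to Kümmerle and Mixon (2026).

The gain comes from deliberately making the signal less sparse. We spread every nonzero entry over $q$ positions and then apply a nonlinear permutation. Enlarging the supports of two vectors costs a factor $q^2$ in our estimate of their correlation, but the permutation reduces the additive energy by a factor $q^3$.

## 2. Compressed Sensing

Let $x\in\mathbb R^p$ be $s$-sparse, meaning that it has at most $s$ nonzero entries. We observe $Ax$, possibly with noise, where $A$ is an $n\times p$ sensing matrix. Throughout, $\|\cdot\|$ is the Euclidean norm.

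**Definition 1** *The restricted isometry constant $\delta_s(A)$ is the least $\delta\ge0$ such that*
$$(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2$$
*for all $s$-sparse $x$.*

The condition $\delta_{2s}<\sqrt2-1$ guarantees stable recovery by $\ell_1$ minimization (Candès, 2008). At a fixed sampling rate, random matrices satisfy it with $s$ proportional to $n$ (Baraniuk et al., 2008). It is a well-known problem to find the largest exponent $\beta$ such that explicit matrices with arbitrarily large $p/n$ have a small constant $\delta_s$ for $s=n^{\beta-\varepsilon}$. See Mixon (2015).

Suppose $A$ has unit columns, and let $G=A^\top A$. The coherence is $\mu(A)=\max_{i\ne j}|G_{ij}|$. Constructions such as those of DeVore (2007) and Qi et al. (2024) obtain the RIP from $\delta_s\le(s-1)\mu(A)$. By the bound of Welch (1974), this is limited to $s=O(\sqrt n)$ when $p\ge2n$. Bourgain et al. (2011) first exceeded the exponent $1/2$, by a very small amount. Kümmerle and Mixon (2026) reached $s=n^{2/3-o(1)}$.

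The exponent $2/3$ is a second natural barrier. Let $\mu_s(A)$ be the largest spectral norm of an $s\times s$ principal submatrix of the matrix with entries $|G_{ij}-I_{ij}|$. Then $\delta_s\le\mu_s\le(s-1)\mu$, and $\mu_s$ is the bound obtained by keeping every magnitude and allowing the worst signs.

**Proposition 2** *If $A$ has unit columns, $p\ge2n$ and $\mu_s(A)\le1/2$, then $s\le1+n^{2/3}$.*

A construction with a larger exponent must therefore exhibit cancellation among the correlations.

## 3. The Proposed Method

Our matrix is a stack of $D$ layers. Each layer consists of $L$ orthogonal matrices placed side by side, so the sampling rate is $D/L$. We arrange three properties, in which $\theta$ is an arbitrarily small constant.

1. A layer is almost isometric on sparse vectors whose entries are well placed for that layer.
2. On any sparse vector, a layer multiplies the squared norm by $O(\theta L)$, in place of the trivial bound $L$.
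3. A typical entry of a sparse vector is badly placed for at most one layer.

After averaging over the layers, the badly placed entries contribute only $O(\theta L/D)$.

### 3.1 Walsh Hadamard Matrix and Second-Order Reed-Muller Code

Index the Walsh Hadamard matrix $H=H_{2^r}$ by $\mathbb F_2^r$, so that its entries are $(-1)^{a\cdot b}$. A *form* is a polynomial $Q$ on $\mathbb F_2^r$ of degree at most two with $Q(0)=0$. It is a codeword of the second-order Reed-Muller code, which Howard et al. (2008) also used for sensing. Its *rank* is that of the bilinear form $Q(a+b)+Q(a)+Q(b)$, and its *corank* is $r-\operatorname{rank}Q$. Define
$$C_Q=2^{-r}H\operatorname{diag}\{(-1)^{Q}\}H .$$
This matrix is symmetric and orthogonal, and $C_QC_{Q'}=C_{Q+Q'}$. Its $(a,b)$ entry is $c_Q(a+b)$, where
$$c_Q(a)=2^{-r}\sum_\xi(-1)^{Q(\xi)+a\cdot \xi}.$$
The function $c_Q$ has modulus $2^{-\operatorname{rank}Q/2}$ on one coset of a subspace $K_Q$ of dimension $\operatorname{rank}Q$, and it vanishes elsewhere (MacWilliams and Sloane, 1977, Chapter 15).

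We need three tools. Lists may contain repetitions, and "computable" means computable deterministically in time polynomial in $2^r$ when the other parameters are fixed.

**Lemma 3** *Given forms $Q_1,\dots,Q_M$, there is a computable form $F$ such that every $F+Q_i$ has corank at most $\log_2(3M)$.*

**Lemma 4** *For each $\theta\in(0,1)$ and all large $r$, there is a computable list of invertible binary $r\times r$ matrices, of length depending only on $\theta$, with the following property. Let $0\le j\le r$, and let a set of at most $2^j$ points of $\mathbb F_2^r$ carry nonnegative weights. For each $g$ in the list, one can delete points so that at most $2^{\theta r}$ remaining points $a$ share any value of the first $j$ coordinates of $ga$. The deleted weight, averaged over $g$, is at most $\theta$ times the total weight.*

**Lemma 5** *For each $\theta\in(0,1)$ and all large $r$, there is a computable list of forms on $\mathbb F_2^r$, of length depending only on $\theta$, with the following property. For every real vector $v$ and each $Q$ in the list, one can write $C_Qv=v'+v''$ with*
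$$\|v'\|\le\|v\|,\qquad \|v'\|_\infty^2\le2^{-(1-\theta)r}\|v\|^2,$$
*so that the average of $\|v''\|^2$ over $Q$ is at most $\theta\|v\|^2$.*

Lemma 4 describes a linear condenser with a constant number of seeds. Related condensers were constructed by Li and Zhong (2024) and Li (2026), and our basic list of maps follows the former. We prove the version we need in Appendix B. Lemma 5 is an uncertainty relation of the kind constructed by Indyk (2007) and Fawzi et al. (2013). Its proof follows their idea of alternating hashing and local transforms.

### 3.2 Construction Algorithms

Fix $\theta\in(0,1/4)$. Let $\lambda$ be a large even integer, $q=2^\lambda$ and $\nu=2\lceil\theta\lambda\rceil$. Let $V$ be the set of tuples $(z,t,u,w,e)$ with
$$z=(z',z'')\in\mathbb F_{q^3}\times\mathbb F_2^{2\lambda},\qquad t\in\mathbb F_2^{4\lambda},\qquad u\in\mathbb F_q,\qquad w\in\mathbb F_{q^3},\qquad e\in\mathbb F_2^\nu .$$
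Identify $V$ additively with $\mathbb F_2^m$, where $m=13\lambda+\nu$, so that $(z,t)$ occupies the first $9\lambda$ coordinates. A superscript, as in $C^u_Q$, names the component on which a matrix acts. Let $\Pi$ be the permutation matrix of the involution
$$(z,t,u,w,e)\longmapsto(z,t,u,\;w+u z'^3,\;e).$$

**Algorithm 1. Orthogonal Blocks**

1. Take the lists $(Z_i)$, $(W_i)$ and $(U_i)$ of Lemma 5 for the components $z$, $w$ and $u$. Let $M$ be their common length. Put $L=M^3$, and let $l=(l_1,l_2,l_3)$ range over $\{1,\dots,M\}^3$.
2. Using Lemma 3 one form at a time, choose $F_0,\dots,F_M$ on $u$, $G_1,\dots,G_M$ on $w$, and $E_l$ on $e$, so that the following forms have corank bounded in terms of $\theta$, for all $i\ne i'$, all $l\ne l'$ and all $j,j'$:
$$F_0+U_j,\qquad F_i+F_{i'},\qquad G_i+G_{i'}+W_j+W_{j'},\qquad E_l+E_{l'}.$$
3. Output the $L$ orthogonal matrices
$$B_l=C^z_{Z_{l_1}}\,C^u_{F_{l_1}}\,C^w_{G_{l_1}+W_{l_2}}\,C^e_{E_l}\;\Pi\;C^u_{F_0+U_{l_3}} .$$

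The second algorithm builds the layers. It uses permutations $\pi_1,\dots,\pi_\Delta$ of $V$ that form an expander, and an orthogonal matrix $O$ of constant order $S=\Delta^D$. Its inputs are specified in the proof of Theorem 9.

**Algorithm 2. Layered Sensing Matrix**

1. Let $\Omega=V\times\{1,\dots,\Delta\}^D$. For $y=1,\dots,D$ and $v\in V$, the *$y$-block* labelled $v$ is $\{(v',i)\in\Omega:\pi_{i_y}(v')=v\}$. It has $S$ elements.
2. Let $O_y$ apply $O$ to every $y$-block:
$$(O_yf)(j,v)=\sum_iO_{ji}\,f(\pi_{i_y}^{-1}(v),i),\qquad j=1,\dots,S.$$
3. Let $g_1,\dots,g_S$ run cyclically through a list from Lemma 4 with $r=m$. Let $P_j$ be the permutation matrix of $v\mapsto g_jv$.
4. Output the $DS2^m\times LS2^m$ matrix $A$ that acts on $x=(x_l)$, with $x_l\in\mathbb R^\Omega$, by
$$(Ax)_{y,j}=\frac1{\sqrt D}\sum_lB_lP_j\,(O_yx_l)(j,\cdot).$$

The matrix $O$ distributes the signal over all the choices $g_j$ without adding rows. This use of a small optimal object together with an expander is modelled on the zig-zag construction of Capalbo et al. (2002).

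## 4. Theoretical Analysis

We now state the three properties precisely. The proofs are in Appendix A.

For a real function $f$ on a binary vector space, define its additive energy by
$$\mathcal E(f)=\sum_{a_1+a_2+a_3+a_4=0}|f(a_1)f(a_2)f(a_3)f(a_4)|.$$
Part (i) of the next lemma is the standard link between energy and cancellation, as in Bourgain (2005) and Bourgain et al. (2011). Part (ii) is the reason for the permutation $\Pi$. It holds for every function $\phi$.

**Lemma 6** *(i) For every form $Q$, $\|C_Qf\|_4^4\le2^{-\operatorname{rank}Q}\,\mathcal E(f)$.*

*(ii) Let $c(z)\in\mathbb R$ and $\phi(z)\in\mathbb F_{q^3}$ be arbitrary. Suppose $f(z,u,w)$ vanishes unless $w=\phi(z)+uz'^3$, and $|f(z,u,w)|\le q^{-1/2}|c(z)|$. Then $\mathcal E(f)\le4q^3\|c\|^4$.*

Call a vector in $\mathbb R^V$ *$R$-thin* if it has at most $R$ nonzero entries for each value of $(z,t)$. A $1$-thin vector can have $q^9$ nonzero entries, while $|V|=q^{13}2^\nu$. This is the origin of the exponent $9/13$.

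**Theorem 7** *There is a constant $C_\theta$ such that, for $l\ne l'$ and all $R$-thin vectors $f,f'$,*
$$|\langle B_lf,B_{l'}f'\rangle|\le C_\theta R\,2^{-\nu/4}\|f\|\,\|f'\|.$$

Without thinness we have a weaker estimate, which still saves a large constant factor.

**Theorem 8** *If each $f_l\in\mathbb R^V$ has at most $\theta q^{9(1-\theta)}$ nonzero entries, then*
$$\Big\|\sum_lB_lf_l\Big\|^2\le20\,\theta L\sum_l\|f_l\|^2 .$$

Our main result combines the two.

**Theorem 9** *Fix $\varepsilon,\delta,\rho\in(0,1)$. For all sufficiently large $p$, one can construct deterministically, in time polynomial in $p$, a real $n\times p$ matrix $A$ with unit columns and $n\le\rho p$ such that*
$$\delta_s(A)\le\delta\qquad\text{for all } s\le p^{9/13-\varepsilon}.$$
*Multiplication by $A$ or $A^\top$ takes $O(p\log p)$ arithmetic operations. The threshold for $p$ and the implied constants depend on $\varepsilon$, $\delta$ and $\rho$.*

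Taking $\delta=0.4$ and applying Candès (2008) gives the following consequence.

**Corollary 10** *Let $A$ be as in Theorem 9 with $\delta=0.4$, and let $2s\le p^{9/13-\varepsilon}$. Suppose $\|Ax-b\|\le\eta$, and let $\hat x$ minimize $\|\hat x\|_1$ subject to $\|A\hat x-b\|\le\eta$. Then*
$$\|\hat x-x\|\le C\big(s^{-1/2}\|x-x_{(s)}\|_1+\eta\big),$$
*where $x_{(s)}$ is a best $s$-term approximation of $x$ and $C$ is an absolute constant.*

## 5. Comparison with Existing Methods

Table 1 lists the orders for which a small restricted isometry constant has been proved.

| Method | Deterministic | Order of the RIP |
|---|---|---|
| Coherence (DeVore, 2007; Qi et al., 2024) | Yes | at most $O(n^{1/2})$ |
| Bourgain et al. (2011) | Yes | $n^{1/2+\varepsilon_0}$, with $\varepsilon_0$ very small |
| Kümmerle and Mixon (2026) | Yes | $n^{2/3-o(1)}$ |
| Theorem 9, any fixed sampling rate | Yes | $n^{9/13-\varepsilon}$ |
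| Random matrices, any fixed sampling rate | No | proportional to $n$ |

Table 1: Proved orders of the RIP

The comparison concerns arbitrarily large but fixed $p/n$. We claim no improvement when $p/n$ grows as a power of $n$, a regime that the matrices of Bourgain et al. (2011) reach.

Explicit matrices for $\ell_1$ recovery at almost linear sparsity are known by other methods (Guruswami et al., 2010; Cheraghchi and Indyk, 2017). Those results do not give the two-sided Euclidean estimate of Definition 1 with a small constant. In the language of design, that estimate says that the information matrix of every submodel with $s$ factors is within a factor $1\pm\delta$ of the information matrix of an orthogonal design.

## 6. Discussion

We constructed deterministic sensing matrices whose order of restricted isometry exceeds, by a power of $n$, anything that the magnitudes of the column correlations can certify. The matrices retain a fast transform.

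The result has limitations. It falls short of the exponent $1$ attained by random matrices. The matrices are neither $\pm1$ matrices nor submatrices of a Walsh Hadamard matrix. Their constants rule out a meaningful numerical comparison.

Three problems seem natural. The first is to allow $p=n^{1+c}$ for a constant $c>0$. The second is to pass $2/3$ using rows of a Walsh Hadamard matrix alone. The third is to obtain the energy reduction of Lemma 6 with less spreading, which would raise the exponent further.

## Appendix A. Proofs

**Proof of Proposition 2** Assume $s\ge2$. In any row of $G$, the squares of the $s-1$ largest off-diagonal magnitudes sum to at most $1/4$, because these entries lie in one row of an $s\times s$ principal submatrix. Every other off-diagonal entry therefore has magnitude at most $1/(2\sqrt{s-1})$. Let $\bar g=p^{-1}\sum_{i\ne j}|G_{ij}|$. Since $\sum_{i,j}G_{ij}^2\ge p^2/n$,
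$$\frac pn-1\le\frac14+\frac{\bar g}{2\sqrt{s-1}}.$$
Testing $\mu_s$ on the indicator of a random set of size $s$ gives $(s-1)\bar g/(p-1)\le1/2$. Hence
$$\frac{3p}{8n}\le\frac pn-\frac54\le\frac{p}{4(s-1)^{3/2}},$$
and $(s-1)^{3/2}\le n$. ∎

**Proof of Lemma 3** Choose the coefficients of $F(a)=\sum_{i<j}f_{ij}a_ia_j$ uniformly at random. For $a\neq0$, the bilinear form of $F+Q_i$, evaluated at $a$ in its first argument, is a uniformly random linear functional vanishing at $a$. It is zero with probability $2^{1-r}$. Thus the expectation of $\sum_i2^{\operatorname{corank}(F+Q_i)}$ is less than $3M$.

Fix the coefficients one at a time without increasing the conditional expectation. This expectation is a sum of $M2^r$ probabilities of systems of linear equations, so it can be computed by Gaussian elimination. ∎

**Proof of Lemma 5** Put $b=2\lceil\theta r/8\rceil$, $J=\lceil8/\theta\rceil$ and $\theta_1=\theta/(16J^2)$. Take the list of Lemma 4 with parameter $\theta_1$. For $g$ in this list, let $k_1,\dots,k_b$ be a basis of the subspace $K_g$ on which the first $r-b$ coordinates of $ga$ vanish. Set
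$$Q_g(\xi)=\sum_{i=1}^{b/2}(k_{2i-1}\cdot \xi)(k_{2i}\cdot \xi).$$
Then $c_{Q_g}=\pm2^{-b/2}$ on $K_g$, and it vanishes elsewhere. Our list consists of all sums $Q_{g_1}+\dots+Q_{g_J}$.

Suppose $\|v\|\le1$. At most $2^{r-b}$ entries of $v$ exceed $2^{-(r-b)/2}$ in modulus. Apply Lemma 4 to these large entries, with weights $v(a)^2$. We delete a vector of mean squared norm at most $\theta_1$, after which each coset of $K_g$ contains at most $2^{\theta_1r}\le2^{b/4}$ large entries. The remaining vector $\tilde v$ satisfies
$$\|C_{Q_g}\tilde v\|_\infty\le2^{-b/4}\|v\|_\infty+2^{b-r/2}.$$
Starting from a unit vector, repeat this step with independent $g_1,\dots,g_J$. The retained vector $v'$ has norm at most one. For large $r$,
$$\|v'\|_\infty\le2^{-Jb/4}+2\cdot2^{b-r/2}\le2^{-(1-\theta)r/2}.$$
The remainder $v''$ is a sum of orthogonal images of the $J$ deleted vectors. Its mean squared norm is at most $J^2\theta_1\le\theta$. ∎

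**Proof of Lemma 6** (i) Let $\beta$ be the bilinear form of $Q$. Expanding the definition of $c_Q$ and summing over $b$ gives
$$\sum_b\prod_{i=1}^4c_Q(b+a_i)=\mathbb E_{\xi,h,k}\,(-1)^{\beta(h,k)+\xi\cdot(a_1+a_2+a_3+a_4)+h\cdot(a_2+a_4)+k\cdot(a_3+a_4)} .$$
The average over $\xi$ vanishes unless $\sum a_i=0$. The average over $k$ vanishes unless $\beta(h,\cdot)$ is a prescribed functional, which happens for at most a fraction $2^{-\operatorname{rank}Q}$ of all $h$. Expanding $\|C_Qf\|_4^4$ now proves (i).

(ii) Fix $z_1,\dots,z_4$ with sum zero. The remaining conditions for an additive quadruple are
$$\sum_iu_i=0,\qquad\sum_iu_iz_i'^3=\sum_i\phi(z_i).$$
They are linear in $(u_1,\dots,u_4)$. The number of solutions is therefore at most the number obtained when $\phi=0$.

Put $d(z')=\|c(z',\cdot)\|$. By the Cauchy-Schwarz inequality, the sum of $\prod_i|c(z_i',z_i'')|$ over all $z_i''$ with sum zero is at most $q^2\prod_id(z_i')$. The factor $q^2$ cancels $(q^{-1/2})^4$, so
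$$\mathcal E(f)\le\sum_{u_1+\dots+u_4=0}\Lambda_u,\qquad \Lambda_u=\sum_{\sum\xi_i=0,\ \sum u_i\xi_i^3=0}\ \prod_{i=1}^4d(\xi_i).$$
There are $q^3$ terms $\Lambda_u$, of three kinds.

If the $u_i$ are not all equal, reorder them so that $u_1\ne u_2$. Then also $u_3\ne u_4$. The map
$$(\xi_1,\xi_2)\mapsto(\xi_1+\xi_2,\ u_1\xi_1^3+u_2\xi_2^3)$$
is at most three-to-one, since eliminating $\xi_2$ leaves a cubic with leading coefficient $u_1+u_2$. The same holds for $(\xi_3,\xi_4)$. The sum $\Lambda_u$ is over pairs with equal images, so Cauchy-Schwarz gives $\Lambda_u\le3\|d\|^4$.

If the $u_i$ are equal and nonzero, the equations imply
$$(\xi_1+\xi_2)(\xi_1+\xi_3)(\xi_2+\xi_3)=0.$$
The $\xi_i$ then agree in pairs, and again $\Lambda_u\le3\|d\|^4$.

If all $u_i=0$, then $\Lambda_u\le q^3\|d\|^4$. Adding the three cases and using $\|d\|=\|c\|$ proves (ii). ∎

**Proof of Theorem 7** An $R$-thin vector is a sum of at most $R$ vectors that are $1$-thin and have disjoint supports. By Cauchy-Schwarz, it suffices to treat $R=1$. Implied constants below depend only on $\theta$.

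For each $(z,t)$, let the single entry of $f$ have value $c(z,t)$, with $w$-component $\phi(z,t)$ and $e$-component $e_0(z,t)$. Put
$$\tilde f=\Pi C^u_{F_0+U_{l_3}}f,\qquad \tilde f'=\Pi C^u_{F_0+U_{l'_3}}f'.$$
The vector $\tilde f$ is supported where $w=\phi(z,t)+uz'^3$ and $e=e_0(z,t)$. Since $F_0+U_{l_3}$ has bounded corank, its entries are $O(q^{-1/2}|c(z,t)|)$. The same description applies to $\tilde f'$. Moreover,
$$\langle B_lf,B_{l'}f'\rangle=\langle C_Q\tilde f,\tilde f'\rangle,$$
where $Q$ is the sum of the four forms
$$(Z_{l_1}+Z_{l_1'})(z),\quad(F_{l_1}+F_{l_1'})(u),\quad(G_{l_1}+G_{l_1'}+W_{l_2}+W_{l_2'})(w),\quad(E_l+E_{l'})(e).$$

Suppose first that $l_1=l_1'$. Then $C_Q$ acts only on $(w,e)$, and its entries are $O(2^{-\nu/2})$. Each of $\tilde f$ and $\tilde f'$ has at most one nonzero entry for each $(z,t,u)$. Cauchy-Schwarz gives the bound $O(2^{-\nu/2})\|f\|\|f'\|$.

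Now suppose that $l_1\ne l_1'$, and let $K=K_{Z_{l_1}+Z_{l_1'}}$. By step 2 of Algorithm 1,
$$2^{-\operatorname{rank}Q}=O\big(|K|^{-1}q^{-4}2^{-\nu}\big).$$
Partition $V$ according to $t$ and the coset $z+K$. The matrix $C_Q$ permutes the coordinate subspaces of these parts, while the passage from $f$ to $\tilde f$ preserves each of them. By Cauchy-Schwarz, we may assume that $f$ and $f'$ are each supported on a single part.

Then $\tilde f'$ has at most $q|K|$ nonzero entries. Dropping the condition on the $e$-components can only increase the energy of $\tilde f$, so Lemma 6(ii) gives $\mathcal E(\tilde f)=O(q^3\|f\|^4)$. Hölder's inequality and Lemma 6(i) yield
$$|\langle C_Q\tilde f,\tilde f'\rangle|^4\le q|K|\,\|f'\|^4\,2^{-\operatorname{rank}Q}\,\mathcal E(\tilde f)=O(2^{-\nu})\|f\|^4\|f'\|^4. \qquad ∎$$

**Proof of Theorem 8** Let $T_l$ be the support of $f_l$. By duality, it suffices to show that for every unit vector $v$,
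$$\mathbb E_l\,\big\|(B_l^\top v)|_{T_l}\big\|^2\le20\theta, \tag{1}$$
where $l_1,l_2,l_3$ are independent and uniform. Write
$$B_l^\top=C^e_{E_l}\;C^u_{U_{l_3}}\;C^u_{F_0}\;\Pi\;C^w_{W_{l_2}}\;C^w_{G_{l_1}}C^u_{F_{l_1}}\;C^z_{Z_{l_1}}$$
and apply the factors from right to left. At each of $C^z_{Z_{l_1}}$, $C^w_{W_{l_2}}$ and $C^u_{U_{l_3}}$, the current vector does not depend on the new index. We apply Lemma 5 on every line obtained by fixing the other components, and retain only the parts $v'$.

After the first application, any fixed $z$ carries squared norm at most $q^{-5(1-\theta)}$. The next two factors preserve this bound.

After the second application, each squared entry is at most $q^{-3(1-\theta)}$ times the previous squared norm of its $w$-line. This remains true after $\Pi$, which permutes each $w$-line. Hence any fixed $(z,w)$ carries squared norm at most $q^{-8(1-\theta)}$, and $C^u_{F_0}$ preserves this bound.

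After the third application, any fixed $(z,w,u)$ carries squared norm at most $q^{-9(1-\theta)}$, and $C^e_{E_l}$ preserves this bound.

The retained vector therefore has squared norm at most $\theta$ on $T_l$. The sum of the three discarded vectors has mean squared norm at most $9\theta$. The left side of (1) is at most $2\theta+18\theta$. ∎

**Proof of Theorem 9** We first recall two standard facts.

(a) For each $\tau>0$ there is an $\alpha>0$ such that, for all large $S$, some rational orthogonal $S\times S$ matrix has norm at most $\tau$ on every submatrix with at most $\alpha S$ rows and $\alpha S$ columns.

Indeed, for a Haar distributed $O$ and fixed unit vectors $a,b$, the probability that $|a^\top Ob|>\tau/4$ is at most $2e^{-S\tau^2/32}$. A union bound over supports and $1/4$-nets involves at most $(9e/\alpha)^{2\alpha S}$ pairs. For small $\alpha$, it gives a matrix for which all these norms are at most $\tau/2$. Rational orthogonal matrices are dense, so a finite search finds the required matrix.

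(b) For each $\kappa>0$ and every even $m$, there are explicit permutations $\pi_1,\dots,\pi_\Delta$ of a set of size $2^m$ whose averaging operator has norm at most $\kappa$ on functions of mean zero. Here $\Delta$ does not depend on $m$ and may be taken arbitrarily large. One takes a power of the Gabber-Galil expander (Hoory et al., 2006, Theorem 8.2).

*Choice of parameters.* We may assume $\varepsilon<9/13$. Put $\theta=\min\{\varepsilon,2^{-43}\rho\delta^2\}$, which determines $L$. Theorem 8 applied to a single column shows that $20\theta L\ge1$. Thus $D=\lfloor2^{-28}\rho L\rfloor$ is at least $2^{-29}\rho L$, and
$$\frac2D\le\frac{40\theta L}{D}\le\Big(\frac{\delta}{16}\Big)^2. \tag{2}$$
Put $\tau=\delta/(32\sqrt L)$ and take $\alpha$ from (a). In Algorithm 2, use Lemma 4 with parameter
$$\theta'=\min\{\alpha\tau^2/2,\ \theta/60\}.$$
Take permutations from (b) with $\kappa^2\le\alpha/(2D^2)$. Choose $\Delta$ so large that (a) supplies $O$ and $S$ is at least the length of the list from Lemma 4. None of these constants depends on $p$.

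Let $\lambda$ be the least even integer with $LS2^m\ge p$. Increasing $\lambda$ by two increases $m$ by at most $28$. Hence $LS2^m\le2^{28}p$, and the number of rows is $n=DS2^m\le\rho p$. We analyze the full matrix and then discard the surplus columns. For large $p$,
$$s\le p^{9/13-\varepsilon}=O\big(q^{(13+2\theta)(9/13-\varepsilon)}\big)\quad\text{and so}\quad s\le\theta q^{9(1-\theta)}. \tag{3}$$
Fix an $s$-sparse unit vector $x=(x_l)$.

*Badly placed entries.* Order the support of each $x_l$ by decreasing magnitude. Call an entry *$y$-excess* if it is not among the first $\lfloor\alpha S\rfloor$ entries in its $y$-block. Let $x^{(y)}$ be the restriction of $x$ to its $y$-excess entries. We claim that
$$\sum_{y=1}^D\|x^{(y)}\|^2\le2. \tag{4}$$

Let $T$ be an initial segment of the support of $x_l$. Its $y$-excess entries lie in $y$-blocks containing more than $\alpha S$ points of $T$. There are at most $k=|T|/(\alpha S)$ such blocks.

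For $y\ne y'$, the two block labels of a uniform point of $\Omega$ are obtained by two independent expander steps from a common uniform vertex. By (b), the number of entries of $T$ that are excess for both $y$ and $y'$ is at most
$$S\big(k^22^{-m}+\kappa^2k\big)\le|T|/D^2$$
for large $p$, since $|T|\le s=o(2^m)$. Summation by parts shows that the entries of $x_l$ that are excess for both carry squared norm at most $\|x_l\|^2/D^2$. If an entry is excess for $b$ layers, then $b\le1+\binom b2$. This proves (4).

*Distribution over the hash maps.* Fix $y$. Let $\omega_l(v)$ be the squared norm of $x_l-x_l^{(y)}$ on the $y$-block labelled $v$. At most $s\le q^9$ labels have nonzero weight. For each $l$, apply Lemma 4 to these weights and the first $9\lambda$ coordinates. Write
$$(O_yx_l)_l=h^{(1)}+h^{(2)}+h^{(3)}.$$
Here $h^{(3)}=(O_yx_l^{(y)})_l$, and $h^{(2)}$ is the restriction of $(O_y(x_l-x_l^{(y)}))_l$ to the triples $(l,j,v)$ for which $v$ is deleted under $g_j$.

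Each matrix in the list occurs among $g_1,\dots,g_S$ with at most twice its frequency in the list. By Markov's inequality, the labels deleted for more than $\alpha S$ values of $j$ have total weight at most $2\theta'/\alpha\le\tau^2$. Any other label contributes at most $\tau^2\omega_l(v)$ to $\|h^{(2)}\|^2$. This follows from (a), because its block contains at most $\alpha S$ nonzero entries of $x_l-x_l^{(y)}$. Therefore
$$\|h^{(2)}\|^2\le2\tau^2. \tag{5}$$

*Conclusion.* Define $(\mathcal Bh)_j=\sum_lB_lP_jh_l(j,\cdot)$. This map has operator norm at most $\sqrt L$. For vectors depending on $y$, write $\|h\|_*^2=D^{-1}\sum_y\|h\|^2$. Then
$$\|Ax\|=\|\mathcal B(h^{(1)}+h^{(2)}+h^{(3)})\|_*,\qquad \|h^{(1)}+h^{(2)}+h^{(3)}\|_*=1 .$$

By (5), both $\|h^{(2)}\|_*$ and $\|\mathcal Bh^{(2)}\|_*$ are at most $\delta/16$.

Each $h_l^{(3)}(j,\cdot)$ is $s$-sparse. By Theorem 8 and (2)–(4), both $\|h^{(3)}\|_*$ and $\|\mathcal Bh^{(3)}\|_*$ are at most $\delta/16$.

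Each $P_jh^{(1)}_l(j,\cdot)$ is $R$-thin with $R=2^{\theta'm}\le2^{\nu/8}$. Theorem 7 gives
$$\big|\,\|\mathcal Bh^{(1)}\|_*^2-\|h^{(1)}\|_*^2\,\big|\le C_\theta L2^{-\nu/8}=o(1).$$

Thus $|\,\|Ax\|-1|\le\delta/4+o(1)$, uniformly in $x$. This is at most $\delta/3$ for large $p$, and so $\delta_s(A)\le\delta$.

The columns have unit norm because $O_y$, $P_j$ and $B_l$ are orthogonal. Every ingredient is computable in time polynomial in $p$. Applying $A$ or $A^\top$ requires a bounded number of Walsh Hadamard transforms, permutations, sign changes and block operations of constant size. ∎

## Appendix B. Proof of Lemma 4

Let $\mathsf H$ and $\mathsf I$ denote entropy and mutual information in bits. In this appendix, $c$ and $C$ are positive absolute constants.

We use the monotone expanders of Bourgain and Yehudayoff (2013). For all large $\ell$, they give an explicit list $\Psi$, of constant length, of strictly increasing partial maps on $\{1,\dots,\ell\}$. The images of any set $\mathcal X$ with $|\mathcal X|\le\ell/2$ together cover at least $(1+c)|\mathcal X|$ points. After adding the inverses and the identity to $\Psi$, every $\mathcal X$ satisfies
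$$\#\{(\psi,i):i\notin\mathcal X,\ \psi(i)\in\mathcal X\}\ge c\min\{|\mathcal X|,\ell-|\mathcal X|\}. \tag{6}$$

For $Y\in\mathbb F_2^\ell$, let $(T_\psi Y)_i=Y_{\psi(i)}$ on the domain of $\psi$, and let it be zero elsewhere. A *halving map* sends $(X,Y)$ to one of the pairs
$$(X,Y),\qquad(X+Y,X),\qquad(X+T_\psi Y,Y)\quad(\psi\in\Psi),$$
in either order. All these maps are linear and invertible.

The next lemma shows that a random halving map moves entropy into the first half. Its proof combines the leading-coordinate argument of Dvir and Shpilka (2011) with a two-bit entropy gain of the kind used in polar coding (Arıkan, 2009).

**Lemma 11** *Let $X,Y\in\mathbb F_2^\ell$ and $Z$ be finitely valued random variables. Put $\iota=-\log_2\Pr(X,Y\mid Z)$ and $k=\mathbb E\iota$. If $X'$ is the first output of a halving map, then the average of $\mathsf H(X'\mid Z)$ over these maps is at least*
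$$k/2+\gamma\big[\min\{k,2\ell-k\}-\mathbb E|\iota-k|-C\sqrt\ell\,\big],$$
*where $\gamma\in(0,1]$ is an absolute constant.*

**Proof** We work conditionally on $Z$ and average at the end. The average entropy of $X'$ equals $\mathsf H(X,Y)/2+\Gamma/(2|\Psi|+4)$, where
$$\Gamma=\mathsf I(X;Y)+\mathsf I(X+Y;X)+\sum_\psi\mathsf I(X+T_\psi Y;Y).$$
Let $\sigma_i$ be the entropy of $(X_i,Y_i)$ given the realized value of $(X_{<i},Y_{<i})$, and let $N=\sum_i\sigma_i$. The variable $\iota-N$ is a sum of $\ell$ martingale differences with bounded variances, so $\mathbb E|\iota-N|\le C\sqrt\ell$. It therefore suffices to prove
$$\mathbb E\min\{N,2\ell-N\}\le C\Gamma. \tag{7}$$
Put $\chi_i=\mathbf 1\{\sigma_i\ge1\}$ and $\tau_i=|\sigma_i-2\chi_i|$.

*Step 1.* For two random bits $\alpha,\beta$ with joint entropy $\sigma$, we have
$$J:=2[\mathsf H(\alpha)+\mathsf H(\beta)+\mathsf H(\alpha+\beta)]-3\sigma\ge c\min\{\sigma,2-\sigma\}. \tag{8}$$
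Indeed, $J$ is the sum of the three pairwise mutual informations of $\alpha$, $\beta$ and $\alpha+\beta$. If it vanishes, each of the three biases is the product of the other two. The joint law is then uniform or a point mass.

At distance $\eta\to0$ from a point mass, both $J$ and $\sigma$ equal $\eta\log_2(1/\eta)+O(\eta)$. Near the uniform law, both $J$ and $2-\sigma$ are asymptotic to the sum of the three squared biases divided by $2\ln2$. Compactness now gives (8).

Let $a_i$ be the entropy of $X_i$ given the realized $X_{<i}$, and let $\bar a_i$ be its entropy given the realized $(X_{<i},Y_{<i})$. Define $b_i$ and $\bar b_i$ in the same way for $Y$. Since $\Psi$ contains the identity,
$$\Gamma\ge2[\mathsf H(X)+\mathsf H(Y)+\mathsf H(X+Y)]-3\mathsf H(X,Y).$$
The chain rule and (8) imply
$$\sum_i\mathbb E\big[\tau_i+(a_i-\bar a_i)+(b_i-\bar b_i)\big]\le C\Gamma. \tag{9}$$

*Step 2.* Fix $i$ and condition on $X_{<i}$. Under this conditioning, write
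$$a=a_i,\qquad \pi=\mathbb E\chi_i,\qquad t=\mathbb E\tau_i,\qquad d=a-\mathbb E\bar a_i\ge0.$$
Since $|\bar a_i-\chi_i|\le\tau_i$, we have $|\pi-a|\le t+d$.

The binary entropy function $h$ satisfies $h'^2\le-h''/\ln2$, because $x(1-x)\ln^2\{(1-x)/x\}\le1$. Hence $4h-h(1-h)=3h+h^2$ is concave. Jensen's inequality gives
$$a(1-a)\le4d+\mathbb E[\bar a_i(1-\bar a_i)]\le4d+t.$$
Consequently,
$$\mathbb E|a-\chi_i|=2a(1-a)+(\pi-a)(1-2a)\le3t+9d.$$
Removing the conditioning, arguing in the same way for $Y$, and using (9), we obtain
$$\sum_i\mathbb E\big[|a_i-\chi_i|+|b_i-\chi_i|\big]\le C\Gamma. \tag{10}$$

*Step 3.* Fix $\psi$. For $i$ in its domain, put $j=\psi(i)$. Given the realized $(X_{<i},Y_{<j})$, let $a_i'$ be the conditional entropy of $X_i$ given $Y_j$, and let $b_j'$ be that of $Y_j$ given $X_i$.

By monotonicity, $(X_{<i},Y_{<j})$ determines the first $i-1$ bits of $X+T_\psi Y$. Given its value, the next bit has entropy at least $\max\{a_i',b_j'\}$. Also $\mathbb Ea_i'\ge\mathsf H(X_i\mid X_{<i},Y)$. For $i$ outside the domain, the $i$th bit has entropy at least $\mathsf H(X_i\mid X_{<i},Y)$ given the earlier bits. Therefore
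$$\sum_i\mathbb E(b'_{\psi(i)}-a_i')_+\le\mathsf H(X+T_\psi Y)-\mathsf H(X\mid Y)=\mathsf I(X+T_\psi Y;Y)\le\Gamma. \tag{11}$$

Conditioning reduces entropy, so $\mathbb E(a_i'\mid X_{<i})\le a_i$ and $\mathbb E(b_j'\mid Y_{<j})\le b_j$. Moreover, $\sum_j\mathbb E(b_j-b_j')\le\mathsf I(X;Y)$. Taking expectations in
$$\mathbf 1\{a_i<\tfrac12\le b_j\}\le(b_j'-a_i')_++\mathbf 1\{a_i<\tfrac12\}a_i'+\mathbf 1\{b_j\ge\tfrac12\}(1-b_j')$$
gives
$$\Pr(a_i<\tfrac12\le b_j)\le\mathbb E\big[(b_j'-a_i')_++|a_i-\chi_i|+|b_j-\chi_j|+(b_j-b_j')\big].$$
We also have
$$\Pr(\chi_i=0,\chi_j=1)\le\Pr(a_i<\tfrac12\le b_j)+2\mathbb E|a_i-\chi_i|+2\mathbb E|b_j-\chi_j|.$$
By (10) and (11), the sum of these probabilities over $i$ is at most $C\Gamma$.

Sum over $\psi$ and apply (6) to $\mathcal X=\{i:\chi_i=1\}$. This gives $\mathbb E\min\{|\mathcal X|,\ell-|\mathcal X|\}\le C\Gamma$. Since $|N-2|\mathcal X||\le\sum_i\tau_i$, inequality (7) follows from (9). ∎

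**Proof of Lemma 4** Fix a large integer $K$. Divide the coordinates into $K$ consecutive cells of length $\ell=\lfloor r/K\rfloor$, followed by fewer than $K$ unused coordinates. A *sweep* applies independent random halving maps to cells $i$ and $i+1$, for $i=1,\dots,K-1$ in order. Our list consists of all outcomes of $J$ sweeps, where $J$ will depend only on $K$.

We first show that if $X$ is uniform on a set $T$ with $|T|\le2^j$, then
$$\mathbb E_g\,\mathsf H\big(X\mid(gX)_{\le j}\big)\le Cr/K+o(r). \tag{12}$$
All error terms below are uniform in $T$ and $j$.

*Regularization.* Let $\Phi$ be the set of maps that return an initial group of cells after some initial sequence of halving steps, including the empty sequence. Its size is bounded independently of $r$. Label a point $x\in T$ by the integers
$$k_\varphi=\lfloor-\log_2\Pr\{\varphi(X)=\varphi(x)\}\rfloor,\qquad\varphi\in\Phi.$$
There are at most $(r+1)^{|\Phi|}$ labels. The labels of probability less than $(r+1)^{-|\Phi|-1}$ have total probability at most $1/(r+1)$. Conditioning on the label, ignoring these rare labels and ignoring the unused coordinates therefore costs $O(\log r)$ in (12).

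Condition on one of the remaining labels. Then $\varphi(X)$ takes at most $2^{k_\varphi+1}$ values, each with probability at most $2^{-k_\varphi+O(\log r)}$. Its negative log-probability thus has mean absolute deviation $O(\log r)$. Taking differences of two such quantities shows that $\mathbb E|\iota-k|=O(\log r)$ whenever Lemma 11 is applied to two adjacent cells, with $Z$ equal to the preceding cells.

*Evolution of the entropies.* Let $\ell\eta_i$ be the current entropy of the first $i$ cells. The values $\eta_0=0$ and $\eta_K\le\min\{K,j/\ell\}$ never change. A step on cells $i$ and $i+1$ changes only $\eta_i$.

Put $\xi=\eta_{i+1}-\eta_{i-1}\in[0,2]$ and $\zeta=\min\{\xi,2-\xi\}$. The new value $\eta_i'$ lies in an interval of length $\zeta$, since each cell has entropy between $0$ and $\ell$ given its predecessors. By Lemma 11, its mean is at least $\eta_{i-1}+\xi/2+\gamma\zeta-o(1)$. Hoeffding's lemma gives
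$$\mathbb E\,e^{-\gamma\eta_i'}\le\exp\{-\gamma\eta_{i-1}-\gamma\xi/2-\gamma^2\zeta/4\}+o(1).$$

Let $a=1/(1+e^\gamma)$. The function
$$\ln\{a+(1-a)e^{-\gamma\xi}\}+\gamma\xi/2$$
vanishes at $\xi=0$ and $\xi=2$, and its second derivative is at most $\gamma^2/4$. It is therefore at least $-\gamma^2\zeta/4$. We obtain the linear inequality
$$\mathbb E\,e^{-\gamma\eta_i'}\le ae^{-\gamma\eta_{i-1}}+(1-a)e^{-\gamma\eta_{i+1}}+o(1).$$

Now average over all the steps so far, and set
$$d_i=\mathbb E\,e^{-\gamma\eta_i}-e^{-\gamma i}-e^{-\gamma\eta_K}.$$
Since $ae^\gamma+(1-a)e^{-\gamma}=1$, each step gives
$$d_i'\le ad_{i-1}+(1-a)d_{i+1}+o(1).$$
Initially all $d_i\le1$, and always $d_0,d_K\le0$. If all $d_i\le d$ before a sweep, where $d\ge0$, induction on $i$ gives $d_i\le(1-a^i)d+o(1)$ after it.

Choose $J$ so that $(1-a^K)^J<e^{-\gamma K}$. After $J$ sweeps and for large $r$,
$$\mathbb E\,e^{-\gamma\eta_i}\le3e^{-\gamma\min\{i,\eta_K\}}.$$
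Jensen's inequality yields $\mathbb E\eta_i\ge\min\{i,\eta_K\}-\gamma^{-1}\ln3$. For $i=\min\{K,\lfloor j/\ell\rfloor\}$ we have $\eta_K\le i+1$. Hence $\mathbb E(\eta_K-\eta_i)\le C$, which proves (12).

*Passage to weights.* Choose $K$ so that the right side of (12) is at most $\theta^2r$ for large $r$. The conditional entropy in (12) is the mean logarithm of the number of points of $T$ in the same fiber as $X$. By Markov's inequality, on average at most $\theta|T|$ points lie in fibers containing more than $2^{\theta r}$ points of $T$.

Given weights, order the points by decreasing weight and retain the first $\lfloor2^{\theta r}\rfloor$ points of every fiber. Apply the preceding bound with $T$ equal to each initial segment of this order. On average, at most a fraction $\theta$ of each initial segment is deleted. Summation by parts gives the required bound on the deleted weight. ∎
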